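# Instance-Optimal Random Fourier Features for All Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds on the number of random Fourier features are stated in terms of the kernel spectrum, and ridge leverage scores are regarded as the optimal sampling distribution. We show that, beyond the squared error, the spectrum is the wrong quantity and leverage scores can be polynomially suboptimal. We replace both. For every kernel and input distribution, we construct one sampling distribution, using neither labels nor loss, whose excess risk for every convex loss is bounded by a single formula. We prove a matching lower bound for each individual kernel and input distribution. For the hinge, logistic, absolute, quantile, Huber and squared losses, any polynomial rate that some feature map attains uniformly over the labels is attained by these random features, up to logarithmic factors. For a Matérn-3/2 support vector machine on Cauchy inputs, excess risk $n^{-1/2}$ requires about $n$ plain features, $n^{1/2}$ leverage weighted features, or $n^{1/3}$ of the new features, and the last exponent is optimal.

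**Keywords:** kernel methods, random Fourier features, support vector machines, ridge leverage scores, modulus of smoothness, Kolmogorov widths.

## 1. Introduction

Random Fourier features (RFF; Rahimi and Recht, 2007) replace a kernel machine trained on $n$ examples by a linear model on $s$ sampled features. The costs of training and prediction are then governed by $s$. The main theoretical question is how small $s$ can be before accuracy is lost.

For Lipschitz losses, Rahimi and Recht (2009) obtain excess risk $O(n^{-1/2})$ with about $n$ features. For the squared error, Rudi and Rosasco (2017) need only $\sqrt n\log n$. Bach (2017) and Avron et al. (2017) reduce the count to about the effective dimension $d_\lambda$ by sampling from ridge leverage scores. Li et al. (2021) bring these results into one framework, in which $d_\lambda\log d_\lambda$ leverage weighted features cost an excess risk of order $\lambda$ for the squared error and $\sqrt\lambda$ for Lipschitz losses. Related work treats low noise conditions (Sun et al., 2018; Li, 2022), Nyström subspaces (Della Vecchia et al., 2021) and robust losses (Wang, 2026). The lower bounds we know of concern approximation in $L_2$ or specially constructed problems (Bach, 2017; Cesa-Bianchi et al., 2015; Kamath et al., 2020). They do not say how many features a given kernel, input distribution and loss require.

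The term $\sqrt\lambda$ in Li et al. (2021) arises when an $L_1$ error is bounded by an $L_2$ error. This step allows one sampling distribution to serve all losses, but it can lose a polynomial factor. We show that one distribution can serve all losses without that loss. Our contributions are the following.

- We introduce *layered* sampling. With $O(m\log^2n)$ features, its approximation error for a loss with modulus of smoothness $\Psi$ is at most of order
$$\Phi_\Psi(m)=\inf_{\dim V\le m}\ \mathbb E\,\Psi\!\left(\frac{\operatorname{dist}(k(x,\cdot),V)}{\sqrt m}\right).$$
The same features work for all losses and labels, and can be computed from the training inputs (Theorems 1 and 2).
- We prove that $\Phi_\Psi$ determines the best rate of any feature map, random or not, separately for each kernel and input distribution (Theorem 3 and Corollary 2). This is our main result.
- We show that ridge leverage sampling misses this rate by a polynomial factor for Matérn kernels on heavy-tailed inputs, whatever its regularization parameter (Theorem 4).
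- For the usual kernels, we draw the features exactly, without a pool of candidates (Proposition 2).

Several ingredients are borrowed. Reweighting to pass from $L_2$ to $L_1$ underlies Maurey's (1974) factorization and Lewis weight sampling (Cohen and Peng, 2015). Sampling and then discarding the well-covered half of the data is used by Mettu and Plaxton (2004), Feldman and Langberg (2011) and Chierichetti et al. (2017). The form of our density, and the comparison with a tail sum of widths, follow the $L_2$ sampling theory of Krieg and Ullrich (2021) and Dolbeault et al. (2023). Lemma 3 adapts the cotype 2 argument of Figiel et al. (1977). For norms, statements of that kind belong to the local theory of Banach spaces (Pisier, 1989).

## 2. Background

The letters $C,c$ denote positive constants, which are absolute unless stated otherwise, and $\tilde O$ hides logarithmic factors. All measurable spaces are standard Borel.

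### 2.1 Supervised Learning with Kernels

Examples $(x,y)$ are drawn independently from a distribution with input marginal $P_x$. The risk of a predictor is $R(f)=\mathbb E\,l(y,f(x))$. Only differences of risks matter, so $l(y,0)$ may be subtracted to ensure integrability.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. The benchmark is
$$R^*=\inf_{\|f\|_{\mathcal H}\le1}R(f).$$
Write $k_x=k(x,\cdot)$. For a finite-dimensional $V\subset\mathcal H$, let
$$\sigma_V(x)=\operatorname{dist}(k_x,V)=\sup\{|f(x)|: f\perp V,\ \|f\|_{\mathcal H}\le1\}.$$

### 2.2 Random Fourier Features

We assume that
$$k(x,x')=\int z(v,x)z(v,x')\,dp(v),\qquad |z|\le1,$$
for a probability measure $p$. Fourier features are the case $v=(\omega,b)$ and $z(v,x)=\cos(\omega^Tx+b)$, with $\omega$ drawn from the spectral measure and $b$ uniform on $[0,2\pi]$. Functions in the unit ball of $\mathcal H$ are bounded by one. For $g=\sum_ic_ik_{x_i}$, put $\hat g(v)=\sum_ic_iz(v,x_i)$. Then $\int\hat g^2dp=\|g\|_{\mathcal H}^2$.

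For a finite measure $\nu$ on the inputs, define
$$\operatorname{lev}_\nu(v)=\min_{f\in\mathcal H}\Big\{\|f\|_{\mathcal H}^2+\int(z(v,x)-f(x))^2\,d\nu(x)\Big\}.\tag{1}$$
For $\nu=P_x/\lambda$, this is the ridge leverage score. Its integral under $p$ is $d_\lambda=\sum_i\lambda_i/(\lambda_i+\lambda)$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the kernel operator on $L_2(P_x)$. *Plain* RFF samples from $p$, and *leverage weighted* RFF samples from $\operatorname{lev}_{P_x/\lambda}\,p/d_\lambda$.

We use the following result of Bach (2017, Proposition 1), with $\nu$ written in place of a probability measure divided by $\lambda$.

**Lemma 1.** *Let $q>0$ be a probability density with respect to $p$ such that $\operatorname{lev}_\nu\le Mq$, where $M\ge1$. Draw $s\ge5M\log(16M/\delta)$ independent features from $q$. With probability at least $1-\delta$, for every $f$ with $\|f\|_{\mathcal H}\le1$ there is a $\beta$ with $s\|\beta\|_2^2\le4$ and*
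$$\int\Big(f-\sum_i\beta_i\,q(v_i)^{-1/2}z(v_i,\cdot)\Big)^2d\nu\le4.$$

### 2.3 Moduli of Smoothness

**Definition 1.** A *gauge of order* $\alpha\in[1,2]$ is a nonzero, even, convex function $\Psi:\mathbb R\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi(th)\le4t^\alpha\Psi(h)$ for all $t\ge1$. A *gauge* is a gauge of order 2.

The modulus of smoothness of a convex loss is
$$\Psi_l(h)=\sup_{y,u}\{l(y,u+h)+l(y,u-h)-2l(y,u)\}.$$
It is a gauge whenever it is finite and nonzero, because a second difference of step $Nh$ is a sum of $N^2$ second differences of step $h$.

Every gauge satisfies
$$\Psi(h)\le\Psi(t)\,(1+4h^2/t^2)\quad(t>0),\tag{2}$$
$$\mathbb E\,\Psi(X)\le5\,\Psi\big(\sqrt{\mathbb EX^2}\big),\tag{3}$$
$$\Psi\Big(\sqrt{\textstyle\sum_ih_i^2}\Big)\le4\sum_i\Psi(h_i).\tag{4}$$
For (2), treat $|h|\le t$ and $|h|>t$ separately. Averaging (2) gives (3). For (4), sum the inequalities $\Psi(h_i)\ge h_i^2\Psi(t)/(4t^2)$ with $t^2=\sum_ih_i^2$.

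## 3. Theoretical Analysis

The loss is convex in its second argument, and one of the following holds.

- **A.1** The loss is $L$-Lipschitz, and $\Psi(h)=L|h|$. Nothing is assumed about the data.
- **A.2** The risk attains its minimum over $\mathcal H$ at some $f_{\mathcal H}$ in the unit ball, as in Li et al. (2021), and $\Psi=\Psi_l$ is a gauge. Both $l(y,\cdot)$ and $\Psi$ are $L$-Lipschitz on $[-4,4]$.

For a probability measure $\mu$ on the inputs, define
$$\Phi^\mu_\Psi(m)=\inf_{V\subset\mathcal H,\ \dim V\le m}\int\Psi\big(\sigma_V(x)/\sqrt m\big)\,d\mu(x),$$
and write $\Phi_\Psi$ when $\mu=P_x$.

### 3.1 Learning with Layered Features

The algorithm splits the inputs into layers of mass $1/2,1/4,\dots$. It estimates the accuracy attainable on each layer and samples features that reach all these accuracies together.

**Algorithm 1 (Layered RFF).** The input is a probability measure $\mu$ and integers $n\ge2$ and $1\le m\le n$. Set
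$$J=\lceil\log_2n\rceil,\qquad D=33mJ,\qquad s=\lceil10D\log(32Dn)\rceil,\qquad\pi_0=\mu.$$

1. For $j=0,\dots,J-1$:
   - Draw $32m$ independent landmarks from $\pi_j$, let $V$ be the span of their kernel functions, and compute the smallest median of $\sigma_V$ under $\pi_j$. Make $2J$ independent trials. Keep the space $V_j$ whose median $t_j$ is smallest.
   - Write $\pi_j=\frac12\nu_j+\frac12\pi_{j+1}$, where $\nu_j$ and $\pi_{j+1}$ are probability measures and $\sigma_{V_j}\le t_j$ holds $\nu_j$-almost surely. Atoms may be split.
2. Put $h_j=\max\{t_j/\sqrt m,\,1/n\}$ and $\nu=\sum_jh_j^{-2}\nu_j$.
3. Let $(\varphi_i)$ be an orthonormal basis of $W=\sum_jV_j$, let $r_x=k_x-\sum_i\varphi_i(x)\varphi_i$, and set
$$S(v)=\sum_i\hat\varphi_i(v)^2+\int\hat r_x(v)^2\,d\nu(x).$$
4. Draw $v_1,\dots,v_s$ independently from the density $q\propto D+\min\{S,Jn^2\}$ with respect to $p$.
5. Return the class $\mathcal F=\{\sum_i\beta_iz(v_i,\cdot):s\|\beta\|_2^2\le8\}$.

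The number of features is $s=O(m\log^2n)$, and the predictor uses no importance weights.

**Theorem 1.** *With probability at least $1-2/n$, for every $f$ with $\|f\|_{\mathcal H}\le1$ there is an $\tilde f\in\mathcal F$ such that, for all gauges $\Psi$ simultaneously,*
$$\int\Psi(f-\tilde f)\,d\mu\le C\,\Phi_\Psi^\mu(m)+C\,\Psi(1)/n.$$

**Theorem 2.** *Assume A.1 or A.2, and let $\hat f$ minimize the empirical risk of $n$ examples over $\mathcal F$. If Algorithm 1 is run on $\mu=P_x$, then*
$$\mathbb E\,R(\hat f)-R^*\le C\,\Phi_\Psi(m)+CL/\sqrt n.$$
*If it is run on the empirical distribution of the same $n$ training inputs, the bound holds with last term $CL\sqrt{\log n/n}$.*

The terms $\lambda$ and $\sqrt\lambda$ of Li et al. (2021) are both special cases of $\Phi_\Psi$, up to logarithmic factors in the number of features.

**Corollary 1.** *If $m\ge2d_\lambda$, then $\Phi_\Psi(m)\le5\Psi(\sqrt\lambda)$.*

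*Proof.* At most $2d_\lambda$ eigenvalues exceed $\lambda$. If $V$ is the span of their eigenfunctions, then $\mathbb E\sigma_V^2=\sum_{\lambda_i\le\lambda}\lambda_i\le2\lambda d_\lambda\le\lambda m$. Apply (3). ∎

### 3.2 Optimality for Each Kernel and Input Distribution

Fix the kernel, the marginal $P_x$ and the loss. The best approximation error of any $s$ features is
$$e(s)=\inf_{\dim F\le s}\ \sup_{P(y\mid x)}\Big\{\inf_{u\in F}R(u)-R^*\Big\}.$$
Here $F$ is any linear space of measurable functions, and the supremum is over the label distributions allowed by the assumption in force. The competitor knows the loss and $P_x$, need not use Fourier features, and has no norm constraint.

We compare $e(s)$ with the width
$$w_\Psi(s)=\inf_{\dim F\le s}\ \sup_{\|f\|_{\mathcal H}\le1}\ \inf_{u\in F}\ \mathbb E\,\Psi(f(x)-u(x)).$$

**Theorem 3.** *There is an absolute integer constant $C_1$ such that, for every kernel, every marginal, every gauge of order $\alpha$ and every $s\ge1$,*
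$$\Phi_\Psi(C_1s)\le C\sum_{j\ge0}2^{j\alpha/2}\,w_\Psi(2^js).$$

| Loss | Assumption | Order $\alpha$ | $\Phi_\Psi(m)$, up to constants depending on the loss |
|---|---|---|---|
| hinge | A.1 | 1 | $m^{-1/2}\inf_V\mathbb E\sigma_V$ |
| absolute, quantile, $\varepsilon$-insensitive | A.2 | 1 | $m^{-1/2}\inf_V\mathbb E\sigma_V$ |
| $\lvert y-u\rvert^\alpha$, $y\in[-1,1]$ | A.2 | $\alpha$ | $m^{-\alpha/2}\inf_V\mathb E\sigma_V^\alpha$ |
| squared ($y\in[-1,1]$), Huber, logistic | A.2 | 2 | $m^{-1}\sum_{i>m}\lambda_i$ |

*Table 1: The quantity that determines the number of features. Infima are over $\dim V\le m$.*

**Proposition 1.** *For every kernel and marginal:*

1. *For the hinge loss, $e(s)=w_\Psi(s)$.*
2. *For the other losses of Table 1, $e(s)\ge c_l\,w_\Psi(s)$.*
3. *For any loss $\phi(u-y)$ with real labels and $\phi$ convex, Lipschitz and coercive, under A.2, $w_\Psi(s)\le C_l\,e(s)\log^2(2+1/e(s))$.*

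*The constants $c_l$ and $C_l$ depend only on the loss.*

**Corollary 2.** *Fix a kernel, any feature representation of it as in Section 2.2, a marginal, and a loss from Table 1. Let $\gamma\ge1/2$.*

- *If $e(s)=O(s^{-\gamma})$, then $\Phi_\Psi(m)=O(m^{-\gamma})$. Consequently, $O(n^{1/(2\gamma)}\log^2n)$ layered features give excess risk $\tilde O(n^{-1/2})$.*
- *Conversely, if $\Phi_\Psi(m)=O(m^{-\gamma})$, then $e(s)=\tilde O(s^{-\gamma})$.*

Thus features sampled without knowledge of the loss attain the exponent of the best feature map designed for that loss.

**Remark.** The sum in Theorem 3 cannot be replaced by its first term, under any sampling scheme. Let $x$ be uniform on $\{\pm1\}^N$, let $z(i,x)=(1+x_i)/2$ with $i$ uniform, and take $\Psi=|\cdot|$. Approximation by constants gives $w_\Psi(s)\le N^{-1/2}$, and $w_\Psi(s)=0$ for $s\ge N$. The sum is therefore $O(s^{-1/2})$. By Khintchine's inequality, every combination of $s\le N/2$ features lies at $L_1$ distance at least $cs^{-1/2}$ from $N^{-1}\sum_iz(i,\cdot)$.

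### 3.3 Comparison with Leverage Weighted RFF

Consider a Matérn kernel on $\mathbb R^d$ with spectral density proportional to $(1+|\omega|^2)^{-r}$, where $r>d/2$ is an integer. Put $A=2r/d$. Let $P_x$ have a density comparable to $(1+|x|)^{-Bd}$, where $1<B<A$. Set
$$\Gamma=\min\{A,\,2B-1\}>B.$$

**Theorem 4.** *For the hinge loss, the following hold with constants depending on the kernel and $P_x$.*

1. *$\Phi_\Psi(m)=\tilde O(m^{-\Gamma/2})$ and $e(s)\ge cs^{-\Gamma/2}$.*
2. *For every $s$ there is a label distribution with the following property. For each $\lambda>0$, with probability at least $1/2$, every function in the span of $s$ leverage weighted features has excess risk at least $cs^{-B/2}$.*
3. *The same statement holds for plain features with the bound $cs^{-1/2}$.*

| Features | Number needed | Matérn-3/2, Cauchy inputs on $\mathbb R$ |
|---|---|---|
| plain RFF | $n$ | $n$ |
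| leverage weighted RFF | $n^{1/B}$ | $n^{1/2}$ |
| layered RFF | $n^{1/\Gamma}$ | $n^{1/3}$ |
| best feature map | $n^{1/\Gamma}$ | $n^{1/3}$ |

*Table 2: Features necessary and sufficient for excess hinge risk $n^{-1/2}$, up to logarithmic factors.*

When $A\ge2B$ and $B$ is large, the layered count is close to the square root of the leverage weighted count.

## 4. Exact Sampling of Layered RFF

Suppose that $\mu$ is empirical and that a kernel or feature evaluation costs $O(d)$. The density proportional to $D+S$ is a mixture, with known weights, of $p$ and of laws
$$\hat g^2p/\|g\|_{\mathcal H}^2,\qquad g=\varphi_i\ \text{ or }\ g=r_x.$$
Each such $g$ is a combination of at most $D$ kernel functions.

To sample from $q$, draw from this mixture and accept with probability $(D+\min\{S,Jn^2\})/(D+S)$. By (5) below, the acceptance rate is at least $1/2$. Algorithm 1 therefore takes $\tilde O(nm(m+d))$ arithmetic operations and $O(s)$ mixture draws in expectation.

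Leverage scores are usually approximated by resampling a large pool of plain features, as in Li et al. (2021). For common kernels, the draws can instead be made exactly, by the standard device of sampling through marginals (Jerrum et al., 1986; see Rudi and Ciliberto, 2021, for squared kernel models).

**Proposition 2.** *Suppose that, given a scalar random variable $\eta$, the coordinates of $\omega$ are independent with known characteristic function $\psi_\eta$. Then a draw from $\hat g^2p/\|g\|_{\mathcal H}^2$ reduces to $d+2$ univariate draws. Each has a density, relative to its law under $p$, given by an explicit sum of $O(D^2)$ terms.*

*Proof.* Put $\Theta(\omega)=\sum_jc_je^{\mathrm i\omega^Tx_j}$, so that $\hat g=|\Theta|\cos(b+\arg\Theta)$. The required law of $(\eta,\omega)$ is its original law tilted by $|\Theta|^2$. For $0\le a\le d$,
$$\mathbb E\big[|\Theta|^2\mid\eta,\omega_1,\dots,\omega_a\big]=\sum_{j,j'}c_jc_{j'}\prod_{i\le a}e^{\mathrm i\omega_i(x_{ji}-x_{j'i})}\prod_{i>a}\psi_\eta(x_{ji}-x_{j'i}).$$
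These expressions give the successive conditional densities of $\eta,\omega_1,\dots,\omega_d$. Finally, draw $b$ with density proportional to $\cos^2(b+\arg\Theta)$. ∎

This covers the Gaussian, Laplace, Matérn and rational quadratic kernels in every dimension.

## 5. Proofs

### 5.1 Proof of Theorem 1

We first show that a few uniform landmarks compete with any subspace on half of the data.

**Lemma 2.** *Let $\pi$ be a probability measure, and suppose that $\pi(\sigma_V>t)\le1/16$ for some $V$ of dimension at most $m$. Let $V'$ be spanned by the kernel functions of $32m$ independent points from $\pi$. With probability at least $1/2$, we have $\pi(\sigma_{V'}\le8t)\ge1/2$.*

*Proof.* Draw $N=32m+1$ points, and let $I=\{i:\sigma_V(x_i)\le t\}$. For $i\in I$, write $k_{x_i}=a_i+b_i$ with $a_i\in V$ and $\|b_i\|_{\mathcal H}\le t$.

Let $Q$ be the orthogonal projector of $\mathbb R^I$ onto $\{c:\sum_ic_ia_i=0\}$. This subspace has codimension at most $m$. Hence $\sum_i(1-Q_{ii})\le m$, and at most $2m\le N/16$ indices have $Q_{ii}<1/2$.

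The vectors $u_i=\sum_jQ_{ij}k_{x_j}=\sum_jQ_{ij}b_j$ satisfy
$$\sum_i\|u_i\|_{\mathcal H}^2\le\sum_j\|b_j\|_{\mathcal H}^2\le Nt^2.$$
So at most $N/16$ of them have norm above $4t$. For every remaining $i\in I$, the distance of $k_{x_i}$ from the span of the other kernel functions is at most $\|u_i\|_{\mathcal H}/Q_{ii}\le8t$.

In expectation, at most $N/16$ indices lie outside $I$. By exchangeability, $\mathbb E\,\pi(\sigma_{V'}>8t)\le3/16$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* We bound the thresholds $t_j$ and then apply Lemma 1 to $\nu$.

**The thresholds.** Define the nonincreasing function
$$\tau(a)=\inf\{t\ge0:\ \mu(\sigma_V>t)\le a\text{ for some }V\text{ with }\dim V\le m\}.$$
Since $\pi_j\le2^j\mu$, Lemma 2 applies to $\pi_j$ for every $t>\tau(2^{-j-4})$. There are $2J$ trials per layer. Hence, outside an event of probability $J2^{-2J}\le1/n$,
$$t_j\le8\,\tau(2^{-j-4})\quad\text{for all }j.$$

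For every $V$ of dimension at most $m$, the decreasing rearrangement of $\sigma_V$ under $\mu$ dominates $\tau$. Every gauge therefore satisfies
$$\Phi^\mu_\Psi(m)\ge\int_0^1\Psi\Big(\frac{\tau(a)}{\sqrt m}\Big)da\ge\sum_j2^{-j-5}\,\Psi\Big(\frac{\tau(2^{-j-4})}{\sqrt m}\Big)\ge c\sum_j2^{-j-1}\,\Psi\Big(\frac{t_j}{\sqrt m}\Big).$$

**The features.** Taking $f=\sum_i\hat\varphi_i(v)\varphi_i$ in (1) gives $\operatorname{lev}_\nu\le S$. Taking $f=0$ gives $\operatorname{lev}_\nu\le\sum_jh_j^{-2}\le Jn^2$. Moreover,
$$\int S\,dp=\dim W+\int\sigma_W^2\,d\nu\le32mJ+\sum_j\frac{t_j^2}{h_j^2}\le D.\tag{5}$$
The normalizing constant of $q$ thus lies in $[D,2D]$, and
$$\operatorname{lev}_\nu\le2Dq,\qquad 1/2\le q\le n^2.\tag{6}$$

Apply Lemma 1 with $M=2D$ and $\delta=1/n$, and absorb the factors $q(v_i)^{-1/2}\le\sqrt2$ into the coefficients. With probability at least $1-1/n$, each $f$ in the unit ball has an approximant $\tilde f\in\mathcal F$ with $\int(f-\tilde f)^2d\nu\le4$. In particular,
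$$\int(f-\tilde f)^2\,d\nu_j\le4h_j^2\quad\text{for every }j.$$
By (2) and convexity,
$$\int\Psi(f-\tilde f)\,d\nu_j\le17\,\Psi(h_j)\le17\,\Psi(t_j/\sqrt m)+17\,\Psi(1)/n.$$

Finally, $\mu=\sum_j2^{-j-1}\nu_j+2^{-J}\pi_J$. Members of $\mathcal F$ have $\|\beta\|_1\le\sqrt8<3$, so $|f-\tilde f|\le4$. The last component therefore contributes at most $\Psi(4)/n\le64\Psi(1)/n$. Summing over the layers proves the theorem. ∎

### 5.2 Proof of Theorem 2

**Reduction to approximation.** Under A.1, fix any $f$ in the unit ball. Under A.2, let $f=f_{\mathcal H}$. We claim that, almost surely,
$$R(u)-R(f)\le\mathbb E_x\Psi(u-f)\quad\text{for all }u\in\mathcal F.\tag{7}$$
Under A.1, this is the Lipschitz property.

Under A.2, we have $|l(y,u)-l(y,0)|\le L|u|+\Psi(u)$. So $R$ is convex and locally bounded on $L_2(P_x)$, and hence continuous. It follows that $f$ minimizes $R$ over the closure $\overline{\mathcal H}$ of $\mathcal H$ in $L_2(P_x)$.

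If $a\perp\overline{\mathcal H}$, then
$$\int\langle a,z(v,\cdot)\rangle^2dp(v)=\iint a(x)a(x')k(x,x')\,dP_x\,dP_{x'}=0.$$
By separability, $z(v,\cdot)\in\overline{\mathcal H}$ for $p$-almost every $v$. Thus $R(2f-u)\ge R(f)$, and
$$R(u)-R(f)\le R(u)+R(2f-u)-2R(f)\le\mathbb E_x\Psi(u-f).$$

**Features from the marginal.** Here $\mathcal F$ is independent of the sample, and its Rademacher complexity is at most $\sqrt{8/n}$. Symmetrization and contraction give
$$\mathbb E\,R(\hat f)\le\mathbb E\inf_{\mathcal F}R+CL/\sqrt n.$$
Now use (7), Theorem 1 and $\Psi(1)\le L$. The failure event of Theorem 1 contributes at most $CL/n$.

**Features from the sample.** By (6), the features can be realized by rejection sampling from a sequence $v'_1,v'_2,\dots\sim p$ that is independent of the data. Each proposal is accepted with probability $q/n^2$. The expected number of proposals is $sn^2$, so $M=sn^3$ proposals suffice with probability at least $1-1/n$. On that event,
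$$\mathcal F\subset\mathcal G=\Big\{\sum_{i\le M}\beta_iz(v'_i,\cdot):\|\beta\|_1\le3\Big\}.$$

Write $\mathbb E_n$ for the sample average, and define
$$Z_1=\sup_{g\in\mathcal G}\big|(\mathbb E-\mathbb E_n)[l(y,g(x))-l(y,0)]\big|,\qquad Z_2=\sup_{g\in\mathcal G}\big|(\mathbb E-\mathbb E_n)\Psi(g-f)\big|.$$
The class $\mathcal G$ is independent of the data. Symmetrization, contraction and the maximal inequality for a finite class give
$$\mathbb E(Z_1+Z_2)\le CL\sqrt{\log(2M)/n}\le CL\sqrt{\log n/n}.$$

Let $\tilde f$ be given by Theorem 1 for the empirical measure $\mu$. By (7),
$$R(\hat f)\le R(\tilde f)+2Z_1\le R(f)+\mathbb E_n\Psi(\tilde f-f)+2Z_1+Z_2.$$
The expectation of an infimum is at most the infimum of the expectations, so $\mathbb E\,\Phi^\mu_\Psi(m)\le\Phi_\Psi(m)$. The failure events again contribute at most $CL/n$. Under A.1, take the infimum over $f$ in both cases. ∎

### 5.3 Proof of Theorem 3

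Write $\rho(f)=\mathbb E_x\Psi(f(x))$. If $\theta$ is uniform on the unit sphere of $\mathbb R^N$, comparison of second and fourth moments gives $\mathbb E|\theta^Ta|\ge\|a\|_2/\sqrt{3N}$. By Jensen's inequality,
$$\mathbb E_\theta\,\rho\Big(\sum_i\theta_if_i\Big)\ge\mathbb E_x\Psi\Big(\sqrt{\tfrac1{3N}\textstyle\sum_if_i(x)^2}\Big).\tag{8}$$

The main step replaces approximation from an arbitrary space by an orthogonal projection in $\mathcal H$.

**Lemma 3.** *Let $\epsilon>w_\Psi(s)$, and let $U\subset\mathcal H$ be finite-dimensional. There is a subspace $V\subset U$ with $\dim V\le C_1s$ such that $\rho(f)\le C_1\epsilon$ for every $f\in U\ominus V$ with $\|f\|_{\mathcal H}\le1$.*

*Proof.* Put $\delta=1/2000$ and $\Lambda=4\epsilon/\delta^2$. Define the seminorm
$$\|f\|_*=\inf\{t>0:\rho(f/t)\le\Lambda\}.$$
If $\rho(f)\le\epsilon$, then $\|f\|_*\le\delta$. Hence there is a space $F$ of dimension at most $s$ that approximates the unit ball of $\mathcal H$ within $\delta$ in this seminorm. After passing to a subspace, we may assume that $\|\cdot\|_*$ is finite on $F$.

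**The subspace.** Consider the ellipsoid of maximal volume inside
$$\{f\in U:\|f\|_{\mathcal H}\le1,\ \|f\|_*\le1\}.$$
Let $(\cdot,\cdot)$ and $|\cdot|$ be its inner product and norm, so that $|f|\ge\max\{\|f\|_{\mathcal H},\|f\|_*\}$.

The set $U'=\{f\in U:|f|=\|f\|_{\mathcal H}\}$ is the null space of a positive semidefinite form, and is therefore a subspace. On $U'$ we have $\|f\|_*\le\|f\|_{\mathcal H}$, so $\rho\le\Lambda$ on its unit ball. Take $V=U\ominus U'$. It remains to bound $K=\dim V$, which we may assume is positive.

**Many directions have large seminorm.** John's theorem gives weights $c_i>0$ and contact points $u_i$ with
$$\sum_ic_i(\cdot,u_i)u_i=\mathrm{Id},\qquad|u_i|=\max\{\|u_i\|_{\mathcal H},\|u_i\|_*\}=1.$$
Let $I=\{i:u_i\notin U'\}$. For $i\in I$, we have $\|u_i\|_*=1$. A functional that norms $u_i$ in $\|\cdot\|_*$ has Euclidean norm at most one and takes the value one at $u_i$. It must therefore equal $(\cdot,u_i)$, and so
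$$|(f,u_i)|\le\|f\|_*\qquad(i\in I,\ f\in U).$$

In the rest of this proof, orthogonality refers to $(\cdot,\cdot)$. Taking the trace of John's identity on the complement of $U'$ gives $\sum_{i\in I}c_i\ge K$. If $Q$ is an orthogonal projector of rank at most $K/2$, then $\sum_{i\in I}c_i|Qu_i|^2\le K/2$. Some $i\in I$ thus has $|u_i-Qu_i|^2\ge1/2$. Normalizing $u_i-Qu_i$ gives a unit vector in $\ker Q$ whose seminorm is at least $1/\sqrt2$.

By induction, we obtain $N=\lceil K/2\rceil$ orthonormal vectors $f_1,\dots,f_N$ with $\|f_j\|_*\ge1/\sqrt2$. Then $\rho(\sqrt2f_j)\ge\Lambda$, and hence $\rho(f_j)\ge\Lambda/8$.

Let $f_\theta=\sum_j\theta_jf_j$, with $\theta$ uniform on the sphere. By (8), the gauge property and (3),
$$\mathbb E_\theta\,\rho(f_\theta)\ge\frac1{12}\,\mathbb E_x\Psi\Big(\sqrt{\tfrac1N\textstyle\sum_jf_j(x)^2}\Big)\ge\frac1{60N}\sum_j\rho(f_j)\ge\frac{\Lambda}{480}.$$
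Since $\|f_\theta\|_*\le1$, convexity gives $\rho(f_\theta)\le\Lambda\|f_\theta\|_*$. Therefore $\mathbb E\|f_\theta\|_*\ge1/480$.

**Counting.** For any fixed $u\in F$, symmetry and the triangle inequality give $\mathbb E\|f_\theta-u\|_*\ge1/480$. The map $\theta\mapsto\|f_\theta-u\|_*$ is 1-Lipschitz, and $2\delta<1/480$. Concentration on the sphere yields
$$\mathbb P(\|f_\theta-u\|_*\le2\delta)\le2e^{-cN}.$$

Each $f_\theta$ lies in the unit ball of $\mathcal H$, and so within $\delta$ of the set $\{u\in F:\|u\|_*\le2\}$. That set has a $\delta$-net of size at most $(1+4/\delta)^s$. A union bound gives
$$1\le2(1+4/\delta)^se^{-cN}.$$
Hence $K\le2N\le C_1s$. Enlarge $C_1$ so that it is an integer of size at least $4/\delta^2$. ∎

*Proof of Theorem 3.* Put $m=C_1s$. Fix an integer $T$ and numbers $\epsilon_j>w_\Psi(2^js)$. Let $U_T$ be the span of the first $2^Tm$ elements of an orthonormal basis of $\mathcal H$, or all of $\mathcal H$ if its dimension is smaller.

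Repeated use of Lemma 3 gives $U_T\supset U_{T-1}\supset\dots\supset U_0$ with $\dim U_j\le2^jm$, such that $\rho\le C_1\epsilon_j$ on the unit ball of $U_{j+1}\ominus U_j$.

Let $N_j\le2^{j+1}m$ be the dimension of $U_{j+1}\ominus U_j$, and let $g_j(x)$ be the norm of the projection of $k_x$ onto it. Zero-dimensional blocks can be ignored. Applying (8) to an orthonormal basis of the block gives
$$\mathbb E\,\Psi\big(g_j/\sqrt{3N_j}\big)\le C_1\epsilon_j.$$
Since $\Psi$ has order $\alpha$,
$$\mathbb E\,\Psi(g_j/\sqrt m)\le4(6\cdot2^j)^{\alpha/2}C_1\epsilon_j.$$

Now $\sigma_{U_0}^2=\sigma_{U_T}^2+\sum_{j<T}g_j^2$. By (4),
$$\Phi_\Psi(m)\le4\,\mathbb E\,\Psi(\sigma_{U_T}/\sqrt m)+C\sum_{j<T}2^{j\alpha/2}\epsilon_j.$$
Let $\epsilon_j\downarrow w_\Psi(2^js)$ and then $T\to\infty$. The first term vanishes by dominated convergence. ∎

### 5.4 Proof of Proposition 1

**Part 1.** The inequality $e\le w_\Psi$ follows from the Lipschitz property.

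For the converse, fix $F$ and an $f$ in the unit ball. Let $\Delta$ be the $L_1(P_x)$ distance from $f$ to $F\cap L_1$. By the Hahn–Banach theorem, there is a function $a$ with $|a|\le1$ that annihilates $F\cap L_1$ and satisfies $\mathbb E[af]=\Delta$.

For $0<t<1$, choose labels in $\{\pm1\}$ with $\mathbb E[y\mid x]=ta(x)$. Nonintegrable predictors then have infinite risk. For every other $u\in F$,
$$R(u)\ge\mathbb E[1-yu(x)]=1,\qquad\text{while}\qquad R(f)=1-t\Delta,\tag{9}$$
because $|f|\le1$. Let $t\uparrow1$.

**Part 2.** Given $f$ in the unit ball, choose the labels as follows.

- For the $\varepsilon$-insensitive loss, take $y=f(x)\pm\varepsilon$ with equal probabilities.
- For the logistic loss, take $\mathbb P(y=1\mid x)=1/(1+e^{-f(x)})$.
- For the remaining losses, take $y=f(x)$.

In each case $f$ minimizes the conditional risk, and predicting $f(x)+h$ increases it by at least $c_l\Psi(h)$. Indeed, both the increase and the modulus are comparable to $\min\{h^2,|h|\}$ for the Huber and logistic losses, and to $|h|^\alpha$ for the others.

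**Part 3.** Constants here may depend on $\phi$. Let $\phi'$ be the right derivative, and put
$$G(t,h)=\phi(t+h)-\phi(t)-h\phi'(t)\ge0.$$
For $j\ge0$, choose a point $a_j$ at which the second difference of step $2^{-j}$ is at least $\Psi(2^{-j})/2$. That difference equals
$$G(a_j\mp2^{-j},\pm2^{1-j})-2G(a_j\mp2^{-j},\pm2^{-j}).$$
Consequently, $G(a_j\mp2^{-j},\pm h)\ge\Psi(2^{-j})/2$ whenever $h\ge2^{1-j}$.

Let $\xi$ take each value $a_j\pm2^{-j}$ with probability $c(j+1)^{-2}$, for a small $c$. Place the remaining mass at two points where $\phi'$ has opposite signs, in such a way that $\mathbb E\phi'(\xi)=0$.

With $y=f(x)-\xi$, the conditional excess risk of $f(x)+h$ is $\bar G(h)=\mathbb E\,G(\xi,h)$. For $|h|\le2$, the construction gives
$$\bar G(h)\ge c\,\Psi(h)/\log^2(2+1/|h|).$$
For larger $|h|$, the same bound follows from convexity and $\Psi(h)\le C|h|$. Thus, for every $\epsilon>0$,
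$$\Psi(h)\le C\log^2(2+1/\epsilon)\,\bar G(h)+C\epsilon.$$
Integrating gives $w_\Psi(s)\le Ce(s)\log^2(2+1/\epsilon)+C\epsilon$. Let $\epsilon\downarrow e(s)$. ∎

### 5.5 Proof of Corollary 2

If $\gamma>\alpha/2$, combine Proposition 1 with Theorem 3 and sum the geometric series. If $\gamma\le\alpha/2$, take $V=\{0\}$, which gives $\Phi_\Psi(m)\le\Psi(m^{-1/2})=O(m^{-\alpha/2})$. The learning bound is Theorem 2 with $m=\lceil n^{1/(2\gamma)}\rceil$.

For the converse, apply Theorem 1 with $\mu=P_x$ and $n=\lceil m^{\gamma+1}\rceil+2$. On an event of positive probability, its conclusion and (7) hold for all admissible labels simultaneously. This exhibits a space of dimension $O(m\log^2n)$ with error $O(m^{-\gamma})$. ∎

### 5.6 Proof of Theorem 4

The norm of $\mathcal H$ is equivalent to that of the Sobolev space $H^r(\mathbb R^d)$.

**Upper bound on $\Phi_\Psi$.** Let $M=2^{Td}$. For $0\le i\le T$, place a grid of spacing $2^{i-T}$ on the cube $[-2^i,2^i]^d$. Let $V$ be spanned by the kernel functions at all these $O(M\log M)$ points.

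By the Bramble–Hilbert lemma, a function that vanishes on a grid of spacing $h\le1$ is bounded on that cube by $Ch^{r-d/2}\|f\|_{H^r}$. So $\sigma_V\le C2^{(i-T)d(A-1)/2}$ on the $i$th cube. The mass outside that cube is at most $C2^{-id(B-1)}$. Hence
$$\mathbb E\sigma_V\le C\sum_{i\le T}2^{-id(B-1)}2^{(i-T)d(A-1)/2}+CM^{1-B}\le C(T+1)M^{-(\Gamma-1)/2}.$$
Given $m$, take the largest $T$ for which the number of grid points is at most $m$, and divide by $\sqrt m$.

**Lower bound on $e$.** Suppose that $\psi_1,\dots,\psi_{2s}\ge0$ have disjoint supports, unit $H^r$ norm, and $L_1(P_x)$ norm at least $\delta$.

Given $F$, consider the functions $a=\sum_ia_i\mathbf 1_{\{\psi_i>0\}}$ with $|a_i|\le1$ that annihilate $F\cap L_1$. An extreme point of this set has at least $s$ coefficients equal to $\pm1$. The function
$$f=c\sum_ia_i\psi_i\Big/\Big(\sum_ia_i^2\Big)^{1/2}$$
lies in the unit ball and satisfies $\mathbb E[af]\ge c\delta\sqrt s$. Hence $e(s)\ge c\delta\sqrt s$.

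Bumps of width $cs^{-1/d}$ in the unit cube give $\delta=cs^{-(A+1)/2}$. Bumps of unit width in a cube of volume $Cs$ give $\delta=cs^{-B}$. Together they prove $e(s)\ge cs^{-\Gamma/2}$.

**The leverage distribution.** Write $p(\omega)$ for the spectral density. Let $\chi$ be smooth, compactly supported and equal to one on the unit ball. For $t\ge1$, substituting $f=z(v,\cdot)\chi(\cdot/t)$ in (1) gives
$$p(\omega)\operatorname{lev}_{P_x/\lambda}(v)\le C\big(t^d+t^{d-Bd}\,p(\omega)/\lambda\big).$$
Substituting $f=0$ gives the bound $p(\omega)/\lambda$. Choosing $t^{Bd}=p(\omega)/\lambda$ when this ratio is at least one, we obtain
$$p(\omega)\operatorname{lev}_{P_x/\lambda}(v)\le C\min\big\{(p(\omega)/\lambda)^{1/B},\ p(\omega)/\lambda\big\}.$$
Since $B<A$, integration gives $d_\lambda\le C\lambda^{-1/B}$. With Lemma 1, this proves the upper bound for leverage weighted RFF in Table 2.

The min–max principle, applied to $j$ unit bumps in a cube of volume $Cj$, gives $\lambda_j\ge cj^{-B}$. Hence $d_\lambda\ge c\min\{\lambda^{-1/B},\lambda^{-1}\}$. For every $\lambda$, the leverage weighted frequency therefore has density at most
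$$Cp(\omega)^{1/B}\le C(1+|\omega|)^{-2r/B}.$$

**A missed frequency band.** Fix $\omega_0$ with $|\omega_0|=C's^{B/(2r)}$, where $C'$ is large. With probability at least $1/2$, no sampled frequency lies within distance one of $\pm\omega_0$.

Let $\chi_0$ be a nonzero real Schwartz function whose Fourier transform is supported in the unit ball, and put $g(x)=\chi_0(x)\cos(\omega_0^Tx)$. Then
$$\int g^2\,dx\ge c,\qquad\|g\|_{\mathcal H}\le C|\omega_0|^r.$$
On the event above, $\int gu\,dx=0$ for every $u$ in the span of the features.

Choose labels with $\mathbb E[y\mid x]=c\,g(x)/(dP_x/dx)$. This is at most one in absolute value for small $c$, because $\chi_0$ decays rapidly. As in (9), every $u$ in the span has $R(u)\ge1$, whereas
$$R(g/\|g\|_{\mathcal H})\le1-c|\omega_0|^{-r}\le1-cs^{-B/2}.$$
For plain features, the same argument applies with $|\omega_0|=C's^{1/(2r)}$. ∎

## 6. Discussion

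For losses with quadratic curvature, the spectrum determines the number of features. For nonsmooth losses, the relevant quantity is a lower moment of the distance from $k_x$ to a subspace. Ridge leverage sampling controls the second moment, and so can spend too many features on rare inputs. Layered sampling controls every quantile of that distance, which is why one distribution serves all losses.

The results have three limitations. First, optimality is proved for rates, up to logarithmic factors. At a single value of $s$, the comparison involves the tail sum of Theorem 3, and the remark in Section 3.2 shows that this is unavoidable in general. Second, $e(s)$ concerns feature maps that must work for all label distributions, which is the guarantee that Theorem 1 provides. For the hinge loss, we do not determine what a randomized feature map can achieve on labels fixed in advance. Third, our estimation term is $\tilde O(n^{-1/2})$. Theorem 1 holds at every precision, and it would be useful to combine it with a localized analysis under low noise conditions.
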